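# ParceLiNGAM on random networks: A phase transition in the recall of causal orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

ParceLiNGAM searches all subsets (parcels) of the observed variables for causal orders that survive latent confounding. We ask what fraction of the ancestral relations this search finds in a typical network. Take a random acyclic network with $n$ variables and mean degree $\Delta$, hide each variable with probability $h$, and make all independence tests exact. We determine the miss rate or the recall up to constant factors in three phases. The recall falls from one to zero in a window of constant width around $\Delta=\log n-\log\log n$, whatever the value of $h$, and we find its limit inside the window. In the middle phase, the miss rate is essentially that of the pairwise method raised to the power $1/h$. This gain requires large parcels: those of size $n^{o(1)}$ give the same exponent as pairs.

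## 1 Introduction

In the linear non-Gaussian acyclic model, LiNGAM, causal orders can be learned from observational data (Shimizu et al., 2006). Latent confounders make the task harder (Hoyer et al., 2008). Entner and Hoyer (2011) therefore searched for unconfounded pairs, and Tashiro et al. (2014) extended the search to parcels of every size. Their method, ParceLiNGAM, leaves some orders undecided even with infinite data. They reported its maximal recall for three example networks.

The closest theoretical result is due to Wang and Drton (2023). They proved that ParceLiNGAM finds every ancestral relation if the graph is ancestral, and misses at least one if the graph is bow-free but not ancestral. This does not tell us how much is missed. Moreover, a random network of growing degree almost always contains a triangle in which only the first vertex is hidden. That creates a bow, a confounded edge, so neither result applies.

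In this paper, we determine the maximal recall on random networks. To our knowledge, this is the first average-case analysis of the method. Katz et al. (2019) studied random networks for a different problem, the size of Markov equivalence classes without latent variables. The losses we find are losses of the parcel search, since ancestral relations remain identifiable under faithfulness (Salehkaleybar et al., 2020). Our bounds do not cover methods that use other statistics, such as those of Wang and Drton (2023) and Schkoda et al. (2024).

Section 2 describes the method and the random model. Section 3 derives the three phases and the limiting recall. Section 4 treats small parcels, and Section 5 concludes.

## 2 Background: ParceLiNGAM and random networks

Consider the model
$$x_v=\sum_{u<v}b_{vu}x_u+e_v\qquad(v=1,\dots,n),$$
where the external influences $e_v$ are independent and non-Gaussian, with zero mean and finite positive variance. Each edge $u\to v$ with $u<v$ is present independently with probability $p$ (Barak & Erdős, 1984). Independently, each vertex is hidden with a fixed probability $h\in(0,1)$.

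The weight of a directed path is the product of its connection strengths. We assume that no nonempty set of paths with common endpoints has total weight zero. This holds for almost all strengths, and for all positive strengths. We need no rank condition on the latent loadings. Write $\mathrm{An}(S)$ for a set $S$ together with its ancestors, hidden or observed.

Tashiro et al. (2014) give three algorithms.

- **Algorithm 1** repeatedly picks a variable that is independent of the residuals of the others regressed on it. It puts this *head* before the remaining variables and regresses it out. If it gets stuck with at least three variables left, it returns to the original data and works from the bottom. A *tail* is a remaining variable whose residual on all the other variables, heads included, is independent of them. Tails are put last and deleted one at a time.
- **Algorithm 2** runs Algorithm 1 on every parcel and merges the reported orders.
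- **Algorithm 3**, ParceLiNGAM, runs Algorithm 1 on all the variables, regresses out the heads and deletes the tails. If more than two variables remain, it applies Algorithm 2 to them.

We take all regressions and tests to be exact. Call $(i,j)$ an *ancestral pair* if $i\ne j$ are observed and $i\in\mathrm{An}(j)$. The maximal recall, pooled over random networks, is
$$R=\frac{E\,\#\{\text{ancestral pairs ordered by ParceLiNGAM}\}}{E\,\#\{\text{ancestral pairs}\}},$$
and $1-R$ is the *miss rate*. We put
$$\Delta=np,\qquad \mu=pe^{\Delta},$$
and let $n\to\infty$ with $p\to0$ and $\Delta\to\infty$. Positive constants $c,C$ depend only on $h$ unless stated otherwise. The notation $f\asymp g$ means $cg\le f\le Cg$, for all large $n$ when the statement is asymptotic.

## 3 The maximal recall on random networks

We first describe the missed orders graphically and then count them. All proofs are in the appendix.

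### 3.1 Causal orders that some parcel reveals

Let $j$ be observed. Call a set $S\not\ni j$ of observed vertices *valid for $j$* if the residual of $x_j$ regressed on $\mathbf x_S$ is independent of $\mathbf x_S$. Let $U(j,S)$ consist of $j$ and the vertices that have a directed path to $j$ containing no vertex of $S$. The first lemma is a criterion of a familiar kind (Entner & Hoyer, 2011; Dai et al., 2022).

**Lemma 1.** *A set $S$ is valid for $j$ if and only if $U(j,S)\cap\mathrm{An}(S)=\emptyset$.*

Let $D(j)$ be the smallest set that contains $j$ and, together with any vertex, contains its hidden parents and its children in $\mathrm{An}(j)$.

**Lemma 2.** *No ancestral pair is ordered in the wrong direction. For an ancestral pair $(i,j)$, the following are equivalent:*

1. *ParceLiNGAM orders $i$ before $j$.*
2. *Some set valid for $j$ contains $i$.*
3. *$i\notin D(j)$.*

*Moreover, Algorithm 1 orders the pair on some parcel of size at most $\kappa$ if and only if the valid set can be chosen of size less than $\kappa$.*

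For example, take the chain $1\to2\to3$ with a hidden parent $f$ of 2 and 3. Then $D(3)=\{3,f,2\}$, and 1 is still ordered before 3. If 1 and 2 also have a hidden parent $f'$, then $f'$ and 1 enter $D(3)$. Thus losing one order can cause further losses.

### 3.2 Orders missed for a single variable

Suppose that $j$ has $N_j=N$ proper ancestors. Give $j$ rank 0, and rank its ancestors $1,\dots,N$ from the latest to the earliest.

**Lemma 3.** *Given $N_j=N$, the child sets of the ranks $m=1,\dots,N$ within $\mathrm{An}(j)$ are independent. The child set of $m$ has the law of a subset of $\{0,\dots,m-1\}$ that contains each element independently with probability $p$, conditioned to be nonempty. Independently of the edges, each of these ranks is hidden with probability $h$.*

Call this random graph $H(N)$ and write $D=D(0)$. Among the observed ranks $1,\dots,N$, let $M$ count those in $D$, which are missed. Let $F$ count the others, which are found. For $N\geq1$, put
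$$\theta=pN^{1+h},\qquad u=\min\{1,(Np)^{1/h}\},\qquad
\varphi(N)=\begin{cases}pN^h\log(eN)&\text{if }\theta\le1,\\ u\log(e/u)&\text{if }\theta\ge1.\end{cases}$$

**Lemma 4.** *Let $p\le1/4$. In $H(N)$:*

1. *$EM\le CN\varphi(N)$ for all $N\ge1$.*
2. *$EM\ge cN\varphi(N)$ for $8\le N\le1/p$.*
3. *$EF\asymp\min\{N,1/p\}$ for all $N\ge1$.*

Informally, the exponent $1/h$ arises as follows. When $Np$ is small, $H(N)$ is nearly a tree. If $D$ contains $k$ random paths to 0, adding hidden parents enlarges it to about $k^{1-h}N^h$ vertices. Each of them brings in another path with probability about $Np$. The cascade stops when $k\approx\theta k^{1-h}$, that is, at $k\approx\theta^{1/h}$.

We also need the distribution of $N_j$. Reachable sets in this model were studied by Simon et al. (1993) and Pittel and Tungol (2001). The appendix includes a short proof of the form we use.

**Lemma 5.** *For every integer $r\ge1$, $EN_j^r\le r!\,e^{rpj}$. If $p\to0$, $pj\to\infty$ and $pe^{pj}$ stays bounded, then $(e^{pN_j}-1)/(pe^{pj})$ converges in distribution to a standard exponential variable.*

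### 3.3 The three phases

**Theorem 1.** *Fix $h\in(0,1)$.*

1. *If $pe^{(1+h)\Delta}\le1$, then $1-R\asymp\Delta\,pe^{h\Delta}$.*
2. *If $\mu\le1\le pe^{(1+h)\Delta}$, then $1-R\asymp\mu^{1/h}\log(e/\mu)$.*
3. *If $\mu\ge1$, then $R\asymp1/\log(e\mu)$.*

Table 1 shows the case of logarithmic degree.

**Table 1: Maximal performance when $\Delta=\alpha\log n$**

| Range of $\alpha$ | Performance |
|---|---|
| $0<\alpha\le1/(1+h)$ | miss rate $n^{-(1-h\alpha)+o(1)}$ |
| $1/(1+h)\le\alpha<1$ | miss rate $n^{-(1-\alpha)/h+o(1)}$ |
| $\alpha=1$ | recall $\asymp1/\log\log n$ |
| $\alpha>1$ | recall $\asymp1/((\alpha-1)\log n)$ |

The recall tends to one when $\mu\to0$ and to zero when $\mu\to\infty$. The transition is therefore located at $\Delta e^\Delta=n$, whether one percent or ninety-nine percent of the variables are hidden.

### 3.4 The recall inside the transition

For $z>0$, define a branching process whose individuals have positions in $(0,z)$.

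- An individual at $x$ has *upstream* offspring at the points of a Poisson process on $(x,z)$ with intensity $dy/(1-e^{-y})$.
- Each individual except the founder is hidden with probability $h$.
- A hidden individual at $x$ also has *downstream* offspring at the points of a unit-rate Poisson process on $(0,x)$. This process is conditioned to be nonempty if the individual is itself a downstream offspring.

All choices are independent. Let $\rho(x,z)$ be the probability that a founder at $x$ has infinitely many descendants, and put $g(z)=\int_0^z\rho(x,z)\,dx$.

**Theorem 2.** *If $\Delta=\log n-\log\log n+t+o(1)$ for a fixed real $t$, then*
$$1-R\ \longrightarrow\ \frac{\displaystyle\int_0^\infty g(\log(1+w))\exp(-we^{-t})\,\frac{dw}{w}}{\displaystyle\int_0^\infty\log(1+w)\exp(-we^{-t})\,\frac{dw}{w}}.$$
*The limit lies strictly between zero and one.*

## 4 The recall of small parcels

To reduce computation, Tashiro et al. (2014) suggested combining results from subsets of moderate size. Let $R_\kappa$ be the recall of Algorithm 2 when it examines all parcels of size at most $\kappa$. Thus $R_2$ is the recall of the pairwise search.

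**Theorem 3.** *Suppose that $\mu\le1$ and $\kappa\ge2$. Then*
$$1-R_\kappa\le1-R_2\le C\mu\Delta.$$
*There is also a constant $c_0>0$ such that, whenever $\kappa\Delta\le c_0\,pe^{(1+h)\Delta}$,*
$$1-R_\kappa\ge\frac{c\mu}{\kappa\Delta}.$$

In particular, let $\Delta=\alpha\log n$ with $1/(1+h)<\alpha<1$, and let $\kappa=n^{o(1)}$. Then
$$1-R_\kappa=n^{-(1-\alpha)+o(1)},\qquad 1-R=(1-R_2)^{1/h+o(1)}.$$
With a tenth of the variables hidden, the full search essentially raises the pairwise miss rate to the tenth power. Parcels of bounded or polylogarithmic size leave its exponent unchanged.

## 5 Conclusions

The orders that ParceLiNGAM misses are produced by a cascade among the ancestors of each variable. On random networks this cascade has three phases. The hidden fraction controls the miss rate below the final transition, but does not affect the location of that transition beyond a bounded shift in degree.

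Our results concern exact tests and fixed $h$, and we report no simulations. Finite samples, vanishing hidden fractions and networks with hubs remain to be studied.

## Appendix

We use the Darmois–Skitovitch theorem in the following form (Darmois, 1953; Skitovitch, 1953): *two linear combinations of independent non-Gaussian variables are independent if and only if no variable has a nonzero coefficient in both.* Hence a residual that is independent of each regressor is independent of them jointly.

We write $q=1-p$. Intervals of ranks are intervals of integers.

### Proof of Lemma 1

Split each path ending at $j$ at its last vertex in $S$, if it has one. This gives
$$x_j=\sum_{s\in S}\beta_sx_s+r,$$
where $r$ contains exactly the $e_v$ with $v\in U(j,S)$. Also, $x_s$ contains exactly the $e_v$ with $v\in\mathrm{An}(s)$. Thus $r$ is independent of $\mathbf x_S$ exactly when the two sets are disjoint, and in that case it is the regression residual.

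Conversely, suppose that $x_j-\sum_s\gamma_sx_s$ is independent of $\mathbf x_S$. If $\gamma\ne\beta$, take the latest $s$ with $\gamma_s\ne\beta_s$. Then $e_s$ occurs both in this residual and in $x_s$, a contradiction. So the residual is $r$. ∎

### Proof of Lemma 2

i) *Reported orders come from valid sets.* By induction on the number of heads, the current version of each remaining variable shares no external influence with the heads. So the heads chosen so far form a valid set for every remaining variable. The regressors of a tail are valid by definition. Hence, if Algorithm 1 puts $i$ before $j$, some set valid for $j$ contains $i$. Lemma 1 then gives $j\notin\mathrm{An}(i)$. In particular, parcels never conflict on an ancestral pair.

ii) *Valid sets give reported orders.* Let $S\ni i$ be valid for $j$. By Lemma 1, we may replace $S$ by $S\cap\mathrm{An}(j)$. Run Algorithm 1 on $S\cup\{j\}$. By i), $j$ cannot precede another member, and no other member can be the first tail.

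If the top-down stage finishes, $j$ is last. If it stops with at least three variables left, $j$ is accepted as a tail. It cannot stop with just $j$ and one other variable left, because validity of $S$ makes that other variable an acceptable head. Together with i), this proves the assertion about parcel sizes.

iii) *Algorithm 3.* Let $K$ be the set of heads from its first run. Since $\mathbf x_K$ is independent of all residuals on it, $S$ is valid in the residual data exactly when $S\cup K$ is valid in the original data. So i) applies to Algorithm 3.

Conversely, let $i\in S\subseteq\mathrm{An}(j)$ with $S$ valid, and suppose that the first run leaves the pair unordered. Then neither $i$ nor $j$ is a head or a tail, and $S$ contains no tail by i). The set $S\cup K$ is valid by Lemma 1, since $U(j,S\cup K)\subseteq U(j,S)\cap U(j,K)$. Thus ii) applies to $S\setminus K$ in the residual data, provided Algorithm 2 is called.

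It is called. Otherwise only $i$ and $j$ would remain. The residual of $j$ on $K\cup\{i\}$ and the residuals of the tails would all be independent of $\mathbf x_{K\cup\{i\}}$. Every observed variable is a linear combination of these residuals and $\mathbf x_{K\cup\{i\}}$, so $i$ would have been an acceptable head.

iv) *The set $D(j)$.* If $S$ is valid, Lemma 1 gives $U(j,S)=\mathrm{An}(j)\setminus\mathrm{An}(S)$. The left side contains $j$ and is closed under hidden parents. The right side is closed under children in $\mathrm{An}(j)$. Thus this set contains $D(j)$, and $S\cap D(j)=\emptyset$.

Conversely, let $S$ consist of the observed vertices of $\mathrm{An}(j)\setminus D(j)$. Following a path backward from $j$ shows that $U(j,S)\subseteq D(j)$. Closure under children shows that $D(j)\cap\mathrm{An}(S)=\emptyset$. So $S$ is valid. ∎

### Proof of Lemma 3

Fix a set $A$ with largest element $j$. The event $\mathrm{An}(j)=A$ says that each $v<j$ has an edge into $A$ if and only if $v\in A$. These conditions concern the outgoing edges of different vertices separately. They do not involve which vertices are hidden. ∎

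### Proof of Lemma 4, part 1

For $N>1/p$, use $M\le N$. Suppose that $N\le1/p$. Rank $m$ has a specified child with probability
$$\pi_m=\frac{p}{1-q^m}\le\frac1m+p\le\frac2m,$$
and has two specified children with probability $p\pi_m$.

A vertex belongs to $D$ exactly when it can be reached from 0 by *ascents* to hidden parents and *descents* to children. Fix $1\le L\le N$. For an observed $i\ge L$ in $D$, take a simple such path and keep the part starting at its last rank below $L$. This part begins with an ascent. It ends with a descent, since $i$ is observed. It therefore consists of segments, each made of a run of ascents followed by a run of descents.

The probability that a specified simple sequence is such a path factorizes over its vertices. A vertex $m$ contributes $h\pi_m$ inside an ascending run, $\pi_m$ inside a descending run, and $hp\pi_m$ at a peak. Segment endpoints contribute at most one. Hence the total weight of segments from $v$ to $v'$ is at most
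$$\sum_{a>\max(v,v')}p\pi_a\prod_{v<m<a}(1+h\pi_m)\prod_{v'<m<a}(1+\pi_m)\ \le\ \frac{C\theta}{(v+1)^h(v'+1)}.\tag{1}$$
Here we used $\sum_{v<m<a}\pi_m\le2+\log(a/(v+1))$.

For the starting point, the intermediate endpoints and the final point, respectively, we have
$$\sum_{v<L}(v+1)^{-h}\le CL^{1-h},\qquad
\sum_{v\ge L}(v+1)^{-1-h}\le CL^{-h},\qquad
\sum_{i=L}^N\frac1{i+1}\le\log\frac{eN}L.$$
Summing over the number $r$ of segments gives, with $C_1\ge1$,
$$EM\le L-1+L\log\frac{eN}{L}\sum_{r\ge1}(C_1\theta L^{-h})^r.$$

Take $L=\lceil(2C_1\theta)^{1/h}\rceil$. If $L=1$, the bound is at most $2C_1\theta\log(eN)$. If $1<L\le N$, it is at most $2L\log(eN/L)$, where $\theta\geq c$ and $L\asymp\theta^{1/h}=N(Np)^{1/h}$. Both bounds are at most $CN\varphi(N)$. If $L>N$, then $\varphi(N)\ge c$, and $M\le N$ suffices. ∎

### A cascade inside $D$

The remaining proofs share one construction. Fix $2\leq\ell\le N$ and call $B=[0,\ell)$ the *base*. For each nonzero $m\in B$, select one of its children uniformly. By symmetry, the selected children are independent and uniform on $[0,m)$. They form a tree directed toward 0.

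Call a rank $m\ge\ell$ a *link* if it is hidden and has at least two children in $B$. These events are independent of one another and of the base, with probabilities
$$h\,P\{\mathrm{Bin}(\ell,p)\ge2\}/(1-q^m).\tag{2}$$
For each link, choose a uniform ordered pair of distinct children in $B$. With probability $1/\ell$, replace the second by the first. The resulting *ends* are independent and uniform on $B$. If one end is in $D$, so is the other.

Given *seeds* $y_1,\dots,y_k\in B$, form $D_k$ as follows. Start with 0 and the tree paths from the seeds. Then repeatedly add any hidden base vertex whose selected child is already included.

Starting from $D_0$, inspect the links one at a time. Whenever the first end lies in the current set $D_k$, use the second end as $y_{k+1}$. Extend the list of links by independent fictitious pairs, and let $T_k$ be the number inspected to obtain $k$ seeds. The seeds are independent and uniform, and are independent of the base. Given the base and the seeds, $T_{k+1}-T_k$ is geometric with mean $\ell/|D_k|$. If at least $T_k$ links are real, then $D_k\subseteq D$.

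**Lemma 6.**

1. *For every $\varepsilon>0$, there is $\delta=\delta(\varepsilon,h)>0$ such that $P(|D_0|<\delta\ell^h)\le\varepsilon$.*
2. *For $a>0$ and $1\le k\le\ell$,*
$$E\big[|D_k|^{-1};\,|D_0|\ge a\big]\le6k^{h-1}\ell^{-h}+\frac{2}{ak(k+1)},$$
$$E\big[T_k;\,|D_0|\ge a\big]\le\frac6h\ell^{1-h}k^h+\frac{3\ell}{a}.$$
3. *Let $Z_k$ count the observed nonzero ranks in $D_k$. There is $\varepsilon_0>0$, depending only on $h$, such that $E[Z_k;G]\ge ck\log(e\ell/k)$ whenever $1\le k\le\ell/4$ and $P(G)\ge1-\varepsilon_0$.*

*Proof.* Fix $v<k$, and let $n_m$ count the ranks below $m$ whose tree path first enters $[0,k)$ at $v$. Then $n_k=1$, and $n_m$ increases by one with conditional probability $n_m/m$. Thus $n_m/m$ and $n_m(n_m+1)/(m(m+1))$ are martingales. Consequently,
$$E\frac{n_\ell}{\ell}=\frac1k,\qquad E\Big(\frac{n_\ell}{\ell}\Big)^2\le\frac2{k(k+1)}.\tag{3}$$
The left sides are the probabilities that one seed, or two specified seeds, enter at $v$.

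Next, condition on the paths of the first $k$ seeds, and reveal the other base vertices in increasing rank. Put $X_m=|D_k\cap[0,m)|$. Rank $m$ joins $D_k$ with conditional probability one if it lies on a seed path, and $hX_m/m$ otherwise. In either case, if $X_m\ge2$,
$$E\Big[\frac1{X_{m+1}-1}\,\Big|\,\text{past}\Big]\le\frac{1-h/m}{X_m-1}.$$
Therefore, for $L\le\ell$, on the event $X_L\ge2$,
$$E\big[|D_k|^{-1}\mid\text{past at }L\big]\le\frac{(L/\ell)^h}{X_L-1}.\tag{4}$$

i) For $k=0$, we have $P(X_L=1)=\prod_{m=1}^{L-1}(1-h/m)\le L^{-h}$. By (4) and Markov's inequality,
$$P(|D_0|<\delta\ell^h)\le L^{-h}+\delta L^h.$$
Choose $L$ large and then $\delta\le L^{-h}$ small. If $\ell<L$, the event is empty.

ii) By (3), the expected number of ordered pairs of seeds with the same entry point into $[0,k)$ is at most $3k$, including diagonal pairs. There are at most $X_k$ distinct entry points, so Cauchy–Schwarz gives $E(1/X_k)\le3/k$. If $X_k=1$, all seeds enter at 0, so $P(X_k=1)\le2/(k(k+1))$. The first inequality follows from (4) with $L=k$. For the second, sum the mean waiting times, the first of which contributes at most $\ell/a$.

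iii) Let $Z\le Z_k$ count the observed ranks in $[2k,\ell)$ on the seed paths. Put
$$\sigma=\sum_{v=2k}^{\ell-1}\frac1{v+1}\asymp\log(e\ell/k).$$
By (3), a seed path visits $v$ with probability $1/(v+1)$, and two specified paths both do so with probability at most $2/((v+1)(v+2))$. Bonferroni's inequality gives $EZ\ge(1-h)k\sigma/2$.

After visiting $v'$, a path continues from a uniform point of $[0,v')$. It therefore visits two distinct ranks $v,v'$ with probability $1/((v+1)(v'+1))$. Bounding $Z$ by the sum of the $k$ path lengths within $[2k,\ell)$ gives $EZ^2\le k^2(\sigma+\sigma^2)\le Ck^2\sigma^2$. Hence $E[Z;G^c]\le C\sqrt{\varepsilon_0}\,k\sigma$, and a small $\varepsilon_0$ suffices. ∎

### Proof of Lemma 4, part 2

Take $\ell=\lceil N/2\rceil$. By (2), the expected number of links is at least
$$c_1N^2p=c_1\theta N^{1-h}.\tag{5}$$
Choose $\delta$ so that the event $G_0=\{|D_0|\ge\delta\ell^h\}$ has probability at least $1-\varepsilon_0/3$.

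Let $k=\lfloor\eta\theta^{1/h}\rfloor$ with $\eta\le1/8$. Since $\theta^{1/h}\le N$, we have $k\le\ell/4$. When $k\ge1$, Lemma 6 gives $E[T_k;G_0]\le C\eta^h\theta N^{1-h}$. Fix $\eta$ so small that
$$P\big(G_0,\ T_k>c_1\theta N^{1-h}/2\big)\le\varepsilon_0/3.$$

Suppose that $\theta$ exceeds a sufficiently large constant $\theta_0$. Then $k\ge1$. By Chebyshev's inequality, there are at least $c_1\theta N^{1-h}/2$ links with probability at least $1-\varepsilon_0/3$. Thus $P(D_k\subseteq D)\ge1-\varepsilon_0$, and Lemma 6 yields
$$EM\ge ck\log(e\ell/k)\ge cN\varphi(N).$$

Now suppose that $\theta\le\theta_0$. Given $y_1$ and a base satisfying $G_0$, some real link has its first end in $D_0$ with probability at least
$$1-\exp(-c_1N^2p\,\delta\ell^{h-1})\ge c\theta.$$
Hence $EM\ge c\theta\,E[Z_1;G_0]\ge c\theta\log(eN)\ge cN\varphi(N)$. ∎

### Proof of Lemma 4, part 3

i) An observed nonzero rank without parents is outside $D$. Put $a=\min\{N,1/p\}$. A rank $i>N-a/2$ has no parent with probability $\prod_{m>i}(1-\pi_m)$. This is at least $c$, because these $\pi_m$ are at most $3/4$ and sum to at most $3/2$. So $EF\ge ca$.

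ii) For the upper bound, we may assume $N\ge4/p$. Take $\ell=\lfloor1/p\rfloor$ and use only links of even rank. By (2) and Chebyshev's inequality, there are at least $cN$ of them, except with probability $C/N$.

Lemma 6 with $a=1$ gives $ET_\ell\le C\ell$ and $E|D_\ell|^{-1}\le8/\ell$. Continue the cascade after $T_\ell$. While its size is below $\ell/2$, each link enlarges it with conditional probability at least $|D_\ell|/(2\ell)$. The expected total number of links needed to reach size $\ell/2$ is thus at most
$$ET_\ell+\ell^2E|D_\ell|^{-1}\le C\ell.$$
Except with probability $C\ell/N$, the even links therefore produce a set $D'\subseteq D\cap B$ of size at least $\ell/2$.

Condition on such a set and let $i\ge\ell$. Each odd rank $m>i$ is, independently and with probability at least $cp$, a hidden parent of both $i$ and a member of $D'$. Any such $m$ puts $i$ in $D$. Consequently,
$$EF\le\ell+N\cdot\frac{C\ell}N+C\sum_{i\le N}e^{-cp(N-i)}\le\frac Cp.\qquad∎$$

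### Proof of Lemma 5

Scan the vertices $j-1,j-2,\dots,1$. Let $X_s$ count $j$ and the ancestors found in $s$ steps. Then $X_0=1$, $X_{j-1}=N_j+1$, and each step adds one with probability $1-q^{X_s}$. This probability lies between $pX_s-p^2X_s^2$ and $pX_s$.

For $a_{r,s}=E[X_s(X_s+1)\cdots(X_s+r-1)]$, it follows that
$$(1+rp)a_{r,s}-rp^2a_{r+1,s}\le a_{r,s+1}\le(1+rp)a_{r,s}.$$
Iterating the upper bound and inserting it into the lower one gives
$$r!-C_r\,pe^{ps}\le a_{r,s}(1+rp)^{-s}\le r!.$$
This proves the moment bound.

Under the further assumptions, $p^2j\to0$. Let $s_0=\min\{j-1,\lfloor\log(1/p)/(2p)\rfloor\}$. By the method of moments, $X_{s_0}e^{-ps_0}$ converges to a standard exponential variable.

Put $Y_s=q^s(q^{-X_s}-1)/p$. Direct calculation shows that $Y_s$ is a martingale with mean $1/q\le2$, and that
$$\mathrm{Var}(Y_{s+1}\mid Y_s)\le p^2Y_s^2+pq^sY_s.$$
Hence $EY_s^2\le6e^{p^2s}$, and
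$$E(Y_{j-1}-Y_{s_0})^2\le Cp^2j+2q^{s_0}\to0.$$
Finally, $Y_{s_0}/(X_{s_0}e^{-ps_0})\to1$ in probability. Since $N_j\to\infty$ in probability and $p^2j\to0$, the ratio of $Y_{j-1}$ to $(e^{pN_j}-1)/(pe^{pj})$ also tends to one. ∎

### Proof of Theorem 1

Let $M_j$ and $F_j$ be the two counts for $j$, given that it is observed. By Lemma 2,
$$1-R=\frac{\sum_jEM_j}{(1-h)\sum_jEN_j},\qquad R=\frac{\sum_jEF_j}{(1-h)\sum_jEN_j}.\tag{6}$$

i) Suppose that $\mu\le1$. Lemma 5 gives
$$P(e^\Delta/4\le N_j\le e^\Delta/2)\ge c\qquad\text{for }n-1/p\le j\le n.\tag{7}$$
Indeed, the corresponding interval for the exponential variable stays bounded and has length at least $1/4$. Together with the moment bound, this shows that $\sum_jEN_j\asymp e^\Delta/p$.

The function $\varphi$ is continuous and nondecreasing. Fix an integer $r\ge\max\{2,1/h\}$. Logarithmic differentiation shows that $\varphi(aN)\le a^r\varphi(N)$ for $a\ge1$. Lemmas 4 and 5 now give
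$$EM_j\le C\varphi(e^\Delta)\,E\big[N_j+N_j^{r+1}e^{-r\Delta}\big]\le C\varphi(e^\Delta)e^{pj}.$$
Conversely, (7) and Lemma 4 give $\sum_jEM_j\ge c\varphi(e^\Delta)e^\Delta/p$. Thus $1-R\asymp\varphi(e^\Delta)$, which proves the first two assertions.

ii) Suppose that $\mu\ge1$. Put $A=\log(e\mu)$ and $j_0=\lceil(\log(1/p)-1)/p\rceil$, so that $n-j_0\asymp A/p$. Lemma 5 gives $P(N_{j_0}\ge1/p)\ge c$.

Once the chain in the proof of Lemma 5 has reached $1/p$, each further step adds one with probability at least $1-e^{-1}$. So for $j\ge j_0$,
$$EN_j\asymp1/p+j-j_0,\qquad EF_j\asymp E\min\{N_j,1/p\}\asymp1/p.$$
The indices below $j_0$ contribute at most $C/p^2$ to either sum. Hence $\sum_jEN_j\asymp A^2/p^2$ and $\sum_jEF_j\asymp A/p^2$. Substitute these into (6). ∎

### Proof of Theorem 2

We use branching approximation and sprinkling, standard techniques for random graphs (see Bollobás et al., 2007). In $H(N)$, let $C_i$ be the smallest set that contains $i$, the parents of its members, and the children of its hidden members. Reversing the steps that define $D$ shows that $i\in D$ exactly when $0\in C_i$.

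i) *Local limit.* Suppose that $pN\to z$ and $pi\to x\in(0,z)$, and condition on $i$ being observed. Explore $C_i$ breadth first, processing at most $L$ vertices. Processing a vertex reveals its parents, whether it is hidden and, if so, its children.

Suppose that boundedly many vertices have been discovered, all of rank at least $\eta/p$ for a fixed $\eta>0$. Lemma 3 gives the following description of the next vertex $v$.

- Undiscovered ranks $m>v$ are independently parents of $v$, with probabilities $(1+o(1))p/(1-e^{-pm})$.
- If $v$ was discovered as a parent, it already has a child. Its unrevealed outgoing edges are therefore independent with probability $p$.
- If $v$ was discovered as a child, those edges are conditioned not to be all absent.
- An additional edge between discovered vertices appears with probability $O(p)$.

By Poisson approximation, the new ranks multiplied by $p$ converge to the offspring of Section 3.4. The first $L$ steps of that branching process involve finitely many individuals, all at positive positions. The provisos above can thus be made to fail with arbitrarily small probability, and induction on the steps gives convergence of the exploration.

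Let $\rho_L(x,z)$ be the probability that the total population exceeds $L$. We have shown that
$$P(|C_i|>L)\to\rho_L(x,z),\qquad P(|C_i|\le L,\ 0\in C_i)\to0.$$
Letting $L\to\infty$ gives $\limsup P(i\in D)\le\rho(x,z)$.

ii) *Large clusters reach 0.* Fix $x<z'<z$ and take $\ell=\lfloor z'/p\rfloor$. By (2), there is $a>0$, depending on $z,z',h$, such that with probability tending to one there are at least $a\ell$ links of each parity.

Fix $\varepsilon>0$. Apply Lemma 6 and Markov's inequality with $k=\lfloor\eta\ell\rfloor$ and $\eta$ sufficiently small. For some $\gamma>0$ and all large $\ell$, the even links produce $D'\subseteq D\cap B$ with $|D'|\ge\gamma\ell$, except with probability $\varepsilon$. Conditioning on $i$ being observed raises this probability to at most $\varepsilon/(1-h)$.

Let $C_i'\subseteq C_i$ be the cluster computed in the graph induced on $B$. By i), $P(|C_i'|>L)\ge\rho(x,z')-o(1)$. If $|C_i'|>L$ and $|D'|\ge\gamma\ell$, each odd link joins the two sets with probability at least $\gamma L/\ell$. Such a link puts $i$ in $D$. Therefore
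$$\liminf P(i\in D)\ge\rho(x,z')-\frac{\varepsilon}{1-h}-e^{-a\gamma L}.$$
Let $L\to\infty$ and then $\varepsilon\to0$.

iii) *Averaging.* The branching process grows with $z$, so $g$ is nondecreasing. Summing i) and ii) over $i$ and applying Fatou's lemma in both directions gives
$$pEM/(1-h)\to g(z)$$
whenever $pN\to z$ and $g$ is continuous at $z$. This excludes only countably many $z$.

Now $\mu\to e^t$. For $j=n-\lfloor s/p\rfloor$, Lemma 5 shows that $pN_j$ converges in distribution to $\log(1+e^{t-s}W)$, where $W$ is standard exponential. This limit has no atoms. Also, $pM_j\le pN_j$, and the $L^2$ norm of $pN_j$ is at most a constant times $e^{t-s}$. Uniform integrability and dominated convergence in (6) yield
$$1-R\to\frac{\int_0^\infty E\,g(\log(1+e^{t-s}W))\,ds}{\int_0^\infty E\log(1+e^{t-s}W)\,ds}.$$
For nonnegative $f$, the substitution $w=e^{t-s}W$ gives
$$\int_0^\infty Ef(e^{t-s}W)\,ds=\int_0^\infty f(w)\exp(-we^{-t})\,\frac{dw}w.$$
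This proves the formula.

The range $1/(2p)\le N\le1/p$ has positive limiting weight. On that range, Lemma 4 gives both $EM\ge cN$ and $EF\ge cN$. Hence the limit is neither zero nor one. ∎

### Proof of Theorem 3

i) Suppose that $\{i\}$ is not valid for 0. Take the smallest rank in $U(0,\{i\})\cap\mathrm{An}(i)$. It has a path to $i$ and a path to 0 that avoids $i$. By minimality, they share only their initial vertex.

For $N\le1/p$, calculation (1) with $h$ replaced by one bounds the probability of this event by $CpN^2/(i+1)$. Pairs therefore miss at most $CpN^2\log(eN)$ ancestors in expectation. This bound is trivial for $N>1/p$. Now use $\log(eN)\le1+\Delta+Ne^{-\Delta}$, Lemma 5 and $\sum_jEN_j\asymp e^\Delta/p$ to obtain $1-R_2\le C\mu\Delta$.

ii) Let $e^\Delta/4\le N\le e^\Delta/2$ and $\ell=\lceil N/2\rceil$. Put
$$a=\frac{C_2\kappa\log N}{Np},$$
where $C_2$ is a large constant. Choose $\delta$ so that $G_0=\{|D_0|\ge\delta\ell^h\}$ fails with probability at most $(1-h)/16$. If $c_0$ is small enough, the hypothesis gives $a\le\delta\ell^h$.

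For $S\subseteq B\setminus\{0\}$, let $V_S$ consist of the base vertices whose tree path meets $S$. Condition on the base. If $V_S$ and $B\setminus V_S$ both have at least $a$ elements, then (5) bounds the probability that no link joins them by
$$\exp\big(-c_1N^2p\,a/(2\ell)\big)\le N^{-2\kappa}.$$
There are at most $N^\kappa$ sets $S$ of size at most $\kappa$. So, with conditional probability at least $1/2$, every such division is joined by a link.

Assume this event and $G_0$. Let $i\in B\setminus\{0\}$ be observed with $|V_{\{i\}}|\ge a$. Let $S'\ni i$ be any set of fewer than $\kappa$ observed nonzero ranks, and put $S=S'\cap B$. Then $V_S\supseteq V_{\{i\}}$ and $B\setminus V_S\supseteq D_0$, so a link joins the two sides. This hidden vertex is an ancestor of $S'$ and has a path to 0 avoiding $S'$. By Lemma 1, $S'$ is not valid. Since valid sets remain valid when restricted to ancestors, Lemma 2 shows that every parcel of size at most $\kappa$ misses $i$.

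By (3), $|V_{\{i\}}|$ has mean $\ell/(i+1)$ and second moment at most twice its squared mean. For $1\le i\le\ell/(2a)-1$, the Paley–Zygmund inequality gives $P(|V_{\{i\}}|\ge a)\ge1/8$. Hence each such $i$ is observed and missed with probability at least $(1-h)/32$.

Since $a\le\delta\ell^h$, there are at least $\ell/(4a)$ such ranks for large $N$. The expected number missed is therefore at least $cN^2p/(\kappa\log N)$. Averaging with (7) gives $1-R_\kappa\ge c\mu/(\kappa\Delta)$. ∎
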